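\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Priv}{\mathrm{Priv}}
\newcommand{\Sh}{\mathrm{Sh}}

\begin{document}

\title{From subnetworks to networks: the complexity of\\ minimal excitation and measurement patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper is concerned with the synthesis of minimal Excitation and Measurement Patterns (EMPs) for dynamical networks that decompose into subnetworks communicating through few nodes. Minimal EMPs are known for trees, loops and parallel paths networks, and it has been proposed to treat larger networks by combining EMPs designed for their subnetworks. We show how far this approach can go, for networks with $n$ nodes, known topology and independent unknown modules. If generic \emph{local} identifiability is required, an EMP of minimum cost can be computed exactly, in deterministic polynomial time, for all networks of bounded treewidth. If generic identifiability in the usual, global, sense is required, finding a minimal EMP is NP-hard, even for a chain of subnetworks of bounded size. Nevertheless, for every fixed $\varepsilon>0$, a globally valid EMP with at most $\varepsilon n$ signals more than the minimum can be assembled in polynomial time for all networks that exclude a fixed minor, such as planar networks, whatever their degrees. Unless $\mathrm{P}=\mathrm{NP}$, the error $\varepsilon n$ cannot be replaced by $n^{1-\delta}$ in this generality, for any $\delta>0$.
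\end{abstract}

\section{Introduction}

This paper is concerned with choosing the nodes to excite and the nodes to measure in order to identify a dynamical network. We use the framework of \cite{vdh13}, in which the nodes are signals and the edges, called modules, are transfer functions. The choice is called an Excitation and Measurement Pattern (EMP). An EMP is valid if it makes the network generically identifiable, and minimal if it does so with the fewest excitations and measurements. Precise definitions are in Section~\ref{sec:defs}.

We first recall what is known about synthesis. When all nodes are excited, or all are measured, validity is characterized by vertex-disjoint paths \cite{hgb19}, and graph coverings yield sparse allocations \cite{csv22}. With partial excitation and measurement, minimal EMPs have been obtained one topology at a time: for trees in \cite{bgh19}, for loops in \cite{mgb22}, and for Parallel Paths Networks (PPNs) in \cite{mgb24}. The procedures of \cite{mgbdag,cslv22} for acyclic networks give valid EMPs with no guarantee of minimality. Legat and Hendrickx \cite{lh20} introduced generic local identifiability, which allows a finite ambiguity, and gave a rank test for a given EMP; see also \cite{legat25} on signal selection and \cite{hma26} on subnetworks. Hansson \cite{hansson26} has recently shown, with two six-node examples, that the local notion is strictly weaker than the global one.

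Our starting point is the paper of Mapurunga, Gevers and Bazanella \cite{mgb24}. They observed that an EMP designed for an isolated subnetwork can fail once the subnetwork is embedded, and they studied conditions under which it does not. They closed with the problem of designing an EMP for a general network by decomposing it and combining EMPs for the parts. We ask how good the outcome of such a design can be. The answer has three parts, all for the identification of the whole network with all modules unknown.

\begin{enumerate}
\item \emph{For local identifiability, decomposition gives the exact optimum.} For a network with $n$ nodes and treewidth less than $k$, a locally valid EMP of minimum cost can be computed deterministically in time $n^{O(k^2)}$ (Theorem~\ref{th:local}). Trees, loops and PPNs all have treewidth at most two.
\item \emph{For global identifiability, the exact optimum is intractable.} It is NP-hard to decide whether one signal per node suffices, even for a chain of subnetworks of bounded size, each connected only to its two neighbors (Theorem~\ref{th:hard}). The gap between the local and the global notion thus separates a polynomial design problem from an NP-hard one, on the same class of graphs.
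\item \emph{For global identifiability, decomposition gets arbitrarily close to the optimum.} Fix $\varepsilon>0$ and an excluded minor. Then EMPs designed for pieces of bounded size combine, in polynomial time, into a valid EMP whose cardinality is within a factor $1+\varepsilon$ of the minimum (Theorem~\ref{th:ptas}). This covers planar networks and networks of bounded treewidth, with no bound on the degrees.
\end{enumerate}
The first result does not extend to the identification of a part of the network: on chains, it is NP-hard to complete an EMP at least cost so that one embedded module becomes locally identifiable (Corollary~\ref{cor:module}). All these results concern computational complexity. The constants are large, and we make no claim of practical efficiency.

Several ingredients come from earlier work. Inverting the input-output matrix, so that edges from measured to excited nodes hide chosen entries, is the mechanism of \cite[Lemma~1]{hansson26}. We force the role of a node with the dources and dinks of \cite{mgbdag,mgbdd}. Encoding a hard problem in the exponents of a polynomial goes back to \cite{plaisted}. Pruning a dynamic program by linear algebra is the rank-based method of \cite{bckn15}, and approximation by separators is due to \cite{lt80}. What is new is a family of networks whose ambiguities obey prescribed equations selected by the EMP, and two rules for passing from subnetworks to networks.

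The paper is organized as follows. Section~\ref{sec:defs} fixes the notations and recalls two known results. Section~\ref{sec:specific} analyzes the specific networks used for our negative results. Section~\ref{sec:embed} shows what must be known about a subnetwork in order to embed it. The three main theorems are proved in Section~\ref{sec:main}.

\section{Definitions, Notations and Preliminaries}\label{sec:defs}

We consider networks
\begin{equation}\label{eq:net}
w=Gw+Br,\qquad y=Cw .
\end{equation}
The topology is a digraph $\cG=(\cV,\cE)$ with $n$ nodes and $m$ edges, without self-loops or isolated nodes. The module $G_{ij}$ is a free parameter if $j\to i$ is an edge, and is zero otherwise. An EMP consists of a set $\cB$ of excited nodes and a set $\cC$ of measured nodes, and its cardinality is $|\cB|+|\cC|$. Each node thus has one of four \emph{statuses}: excited only, measured only, both, or neither. We take $B$ and $C$ to be the $n\times n$ diagonal $0/1$ matrices of $\cB$ and $\cC$, and we write $\ev_i$ for the unit vectors. Degrees, connectivity, treewidth and minors refer to the underlying simple undirected graph.

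As in \cite{lh20,hansson26}, the modules are treated as numbers in a field $\K$. All results hold both for $\K=\R$ and for $\K=\mathbb{C}$. A matrix $G$ consistent with $\cG$ is \emph{admissible} if $I-G$ is invertible. We then put
\[
T=(I-G)^{-1},\qquad M(G)=CTB .
\]
A map is \emph{generically injective} if almost every point of its domain is the only preimage of its image.

\begin{definition}\label{def:valid}
An EMP is \textbf{valid} if $M$ is generically injective on the admissible matrices. It is \textbf{locally valid} if almost every $G$ has a neighborhood in which $M(\tilde G)=M(G)$ implies $\tilde G=G$. A valid EMP is \textbf{minimal} if it has the least possible cardinality, denoted $\nu^*$.
\end{definition}

For $\K=\R$, validity is equivalent to generic identifiability with real rational transfer functions, as defined in \cite{hgb19,mgb24}. That definition quantifies over all parametrizations $G(P,z)$, where we understand that each module has its own free gain. Constant modules form one such parametrization, which gives one implication. Conversely, the exceptional set of a valid EMP is semialgebraic and of measure zero, so some nonzero polynomial $p$ vanishes on it. For almost all $P$, the rational function $p(G(P,z))$ is nonzero. Any $\tilde G(z)$ with the same input-output matrix then agrees with $G(P,z)$ at all but finitely many real $z$, and hence everywhere.

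A node is a \emph{dource} if one of its out-neighbors receives an edge from each of its in-neighbors. It is a \emph{dink} if one of its in-neighbors sends an edge to each of its out-neighbors.

\begin{proposition}[\cite{bgh19,mgbdd}; see {\cite[Prop.~II.1]{mgb24}}]\label{pr:nec}
A valid EMP excites all sources and dources, measures all sinks and dinks, and satisfies $\cB\cup\cC=\cV$. In particular, $\nu^*\ge n$.
\end{proposition}

Let $J$ be the Jacobian matrix of $M$. Its column for the edge $e=(j\to i)$ is $u_e\otimes v_e$, where
\begin{equation}\label{eq:uv}
u_e=CT\ev_i,\qquad v_e=BT^{\top}\ev_j .
\end{equation}

\begin{proposition}[{\cite[Cor.~4.1]{lh20}}]\label{pr:rank}
An EMP is locally valid if and only if $J$ has rank $m$ at some admissible $G$, or equivalently at almost every $G$.
\end{proposition}

This is a consequence of the constant rank theorem, and it holds over both fields. The rank condition itself does not depend on the field.

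\section{Identifiability results for a specific network structure}\label{sec:specific}

In this section we build networks for which the models that fit the data are the solutions of a system of equations of our choice. Some of these equations depend on whether certain nodes are excited or measured.

\subsection{Networks built from a scheme}

\begin{definition}
A \textbf{scheme} is an acyclic digraph $\Gamma$ with two additional data. Each ordered pair $(u,v)$ of distinct vertices with a path from $u$ to $v$ is declared either \textbf{observed} or \textbf{masked}. Some vertices, no two of which are joined by a directed path, are declared \textbf{switches}.
\end{definition}

We speak of vertices and arcs in $\Gamma$, and of nodes and edges in a network. The network $\cG(\Gamma)$ is defined as follows.
\begin{itemize}
\item Each vertex $v$ gives four nodes $f_v,b_v,c_v,d_v$ and the edges $f_v\to c_v$, $b_v\to c_v$, $b_v\to d_v$.
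\item Each arc $u\to v$ gives the edge $b_u\to c_v$.
\item Each masked pair $(u,v)$ gives the four edges from $\{c_u,f_u\}$ to $\{b_v,d_v\}$.
\item If $v$ is a switch, the edge $b_v\to c_v$ is replaced by a path $b_v\to s_v\to c_v$ through a new node $s_v$.
\end{itemize}
An EMP is \emph{standard} if all $f_v,b_v$ are excited only and all $c_v,d_v$ are measured only. The nodes $s_v$ may have any status.

\begin{lemma}\label{le:force}
Every valid EMP of $\cG(\Gamma)$ with cardinality $n$ is standard and has exactly one signal at each $s_v$.
\end{lemma}
\begin{proof}
Each $f_v$ is a source and each $d_v$ is a sink. Every in-neighbor of $b_v$ has an edge to $d_v$, so $b_v$ is a source or a dource. Every out-neighbor of $c_v$ receives an edge from $f_v$, so $c_v$ is a sink or a dink. The claim follows from Proposition~\ref{pr:nec}.
\end{proof}

Under a standard EMP, the network equations read
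\begin{equation}\label{eq:scheme}
\begin{aligned}
w_b&=r_b+F_1w_c+F_2r_f, & w_c&=Nw_b+\Phi r_f+\textstyle\sum_v g_v\ev_v r_{s_v},\\
w_d&=\Lambda w_b+F_3w_c+F_4r_f,\qquad & w_{s_v}&=h_vw_{b_v}+r_{s_v}.
\end{aligned}
\end{equation}
The matrices are indexed by the vertices of $\Gamma$. The matrices $\Phi$ and $\Lambda$ are diagonal, and each $F_i$ has a free entry $(v,u)$ for each masked pair $(u,v)$ and zeros elsewhere. The sum runs over the switches, with $r_{s_v}=0$ if $s_v$ is not excited. At a switch, $h_v$ and $g_v$ are the modules entering and leaving $s_v$, and $N_{vv}=g_vh_v$.

The matrix $N$ is triangular in a topological order of $\Gamma$. When it is invertible, write $N=D(I-A)$, with $D$ diagonal and $A$ supported on the arcs, and put
\[
A^*=(I-A)^{-1},\qquad Q=N^{-1}=A^*D^{-1}.
\]
The entry $A^*_{vu}$ is the sum, over the paths from $u$ to $v$, of the products of the arc weights. Given a standard EMP, we call a matrix $\tilde A$ supported on the arcs \emph{compatible} with $A$ if $\tilde A^*_{vu}=A^*_{vu}$ in each of the following cases: $(u,v)$ is observed; $u$ is a switch and $s_u$ is excited; $v$ is a switch and $s_v$ is measured.

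\begin{lemma}\label{le:fiber}
Consider a standard EMP and an admissible $G$ whose modules are all nonzero.
\begin{enumerate}
\item If $\tilde G$ is admissible and $M(\tilde G)=M(G)$, then $\tilde N$ is invertible, $\tilde D=D$, and $\tilde A$ is compatible with $A$.
\item Every compatible $\tilde A$ comes from such a $\tilde G$, which can be chosen to tend to $G$ as $\tilde A$ tends to $A$. This $\tilde G$ is unique if every $s_v$ carries a signal.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $N$ is invertible. Solving the equation for $w_c$ with respect to $w_b$ and substituting in the other three gives
\begin{equation}\label{eq:solved}
\begin{aligned}
r_b&=(Q-F_1)w_c-(Q\Phi+F_2)r_f-\textstyle\sum_v g_vQ\ev_vr_{s_v},\\
w_d&=(\Lambda Q+F_3)w_c-(\Lambda Q\Phi-F_4)r_f-\textstyle\sum_v g_v\Lambda Q\ev_vr_{s_v},\\
w_{s_v}&=h_v\ev_v^{\top}Q(w_c-\Phi r_f).
\end{aligned}
\end{equation}
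The last line uses $h_vQ_{vv}g_v=1$, and $Q_{vv'}=0$ for distinct switches $v,v'$. Hence $G$ is admissible if and only if $Q-F_1$ is invertible, and the block of $M(G)$ from $r_b$ to $w_c$ is then $(Q-F_1)^{-1}$. For any admissible $\tilde G$, the same block has $\tilde N$ as a left factor, by (\ref{eq:scheme}). So $M(\tilde G)=M(G)$ forces $\tilde N$ to be invertible.

Equations (\ref{eq:solved}), with the last one kept for measured $s_v$ only, parametrize the set of input-output pairs by the free variables $w_c$, $r_f$ and $r_{s_v}$ for excited $s_v$. Therefore $M(\tilde G)=M(G)$ if and only if $G$ and $\tilde G$ have the same coefficients in these equations.

Suppose that they do. The $F_i$ have zero diagonals, so the diagonals of $Q-F_1$, $Q\Phi+F_2$ and $\Lambda Q+F_3$ give $\tilde D=D$, $\tilde\Phi=\Phi$ and $\tilde\Lambda=\Lambda$. The entries of $Q-F_1$ at the observed pairs give $\tilde A^*_{vu}=A^*_{vu}$ there. If $s_v$ is excited, then $\tilde g_v\tilde Q\ev_v=g_vQ\ev_v$. Entry $v$ of this identity gives $\tilde g_v=g_v$, whence $\tilde h_v=h_v$ and $\tilde Q\ev_v=Q\ev_v$. If $s_v$ is measured, we obtain in the same way $\tilde h_v=h_v$, $\tilde g_v=g_v$ and $\ev_v^\top\tilde Q=\ev_v^\top Q$. This proves item 1. Since $\tilde Q$ and the coefficients determine the $\tilde F_i$, it also proves the uniqueness in item 2.

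Conversely, let $\tilde A$ be compatible. Keep $D,\Phi,\Lambda,g_v,h_v$ and put $\Delta=(\tilde A^*-A^*)D^{-1}$. This matrix is supported on the masked pairs, so we may set
\[
\tilde F_1=F_1+\Delta,\quad \tilde F_2=F_2-\Delta\Phi,\quad \tilde F_3=F_3-\Lambda\Delta,\quad \tilde F_4=F_4+\Lambda\Delta\Phi .
\]
All coefficients are then unchanged. In particular $\tilde Q-\tilde F_1$ is invertible, so $\tilde G$ is admissible.
\end{proof}

\subsection{Schemes that impose equations}

The \emph{ratio} of an arc $u\to v$ is $\tilde A_{vu}/A_{vu}$. If there is a single path from $u$ to $v$, then $\tilde A^*_{vu}=A^*_{vu}$ says that the product of the ratios along this path is $1$.

A \emph{variable} $x$ is represented by two vertices and an arc $x^-\to x^+$, and its value is the ratio of this arc. A \emph{link} from $x$ to a vertex $\alpha$ is an arc $x^+\to\alpha$, with the pair $(x^-,\alpha)$ observed. Variables are constrained by the four gadgets below. Each gadget has its own new vertices, denoted by Greek letters, and the variables in one gadget are distinct. Every variable occurs in some gadget. All pairs that are not declared observed are masked.

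\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Gadget & Arcs & Links & Further observed pairs\\
\hline
unit$(x)$ & none & none & $(x^-,x^+)$\\
product$(x,y,z)$ & $\alpha\to\beta\to\gamma$ & $x,y$ to $\alpha$; $z$ to $\beta$ & $(x^+,\gamma),(y^+,\beta),(z^+,\gamma)$\\
choice$(y,z)$ & $\alpha\to\beta\to\gamma$ & $y$ to $\alpha$; $z$ to $\beta$ & $(z^+,\gamma),(\alpha,\gamma)$\\
sum$(y,z)$ & $\alpha\to\beta\to\gamma$, $\alpha\to\beta'\to\gamma$ & $y$ to $\beta$; $z$ to $\beta'$ & $(\alpha,\beta),(\alpha,\beta'),(y^+,\gamma),(z^+,\gamma),(\alpha,\gamma)$\\
\hline
\end{tabular}
\end{center}
The switches are the vertices $\alpha$ of the choice gadgets.

\begin{lemma}\label{le:gadget}
Let $A$ be nonzero on all arcs. The matrices compatible with $A$ correspond bijectively, and continuously, to the solutions in $\K\setminus\{0\}$ of the following equations:
\begin{itemize}
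\item $x=1$ for each unit gadget, and $x=yz$ for each product gadget;
\item for each choice gadget, $y=1$ if $s_\alpha$ is measured, and $z=1$ if $s_\alpha$ is excited;
\item $\kappa y+\kappa'z=\kappa+\kappa'$ for each sum gadget, where $\kappa=A_{\gamma\beta}A_{\beta\alpha}$ and $\kappa'=A_{\gamma\beta'}A_{\beta'\alpha}$.
\end{itemize}
The matrix $A$ itself corresponds to the solution with all variables equal to $1$.
\end{lemma}
\begin{proof}
No arc leaves the new vertices of a gadget for a vertex outside it. So no path joins two switches, and each observed pair is joined by a single path, except $(\alpha,\gamma)$ in a sum gadget. The pair observed with a link from $x$ says that $x\ne0$ and that the link has ratio $1/x$. The unit gadget says $x=1$.

In a product gadget, $(y^+,\beta)$ and $(z^+,\gamma)$ say that $\alpha\to\beta$ and $\beta\to\gamma$ have ratios $y$ and $z$. The pair $(x^+,\gamma)$ then says $x=yz$.

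In a choice gadget, the observed pairs say that $\beta\to\gamma$ and $\alpha\to\beta$ have ratios $z$ and $1/z$. Measuring $s_\alpha$ adds the pairs that end at $\alpha$. The only new one is $(y^+,\alpha)$, which says $y=1$. Exciting $s_\alpha$ adds the pairs that start at $\alpha$. The only new one is $(\alpha,\beta)$, which says $z=1$.

In a sum gadget, the first four pairs give the ratio $1$ to the two arcs leaving $\alpha$, and the ratios $y,z$ to $\beta\to\gamma$ and $\beta'\to\gamma$. The last pair gives the stated equation.

All ratios are thus determined by the variables, and every compatibility condition has been accounted for.
\end{proof}

Products and units suffice to copy a variable ($x'=xo$ with $o=1$), to square it (copy, then multiply) and to divide. In each case the new variables are determined by the old ones.

\begin{theorem}\label{th:power}
Consider a scheme made of gadgets, exactly one of which is a sum gadget, namely $\mathrm{sum}(t,x)$. Consider a standard EMP with a signal at each $s_v$. Suppose that the equations of the other gadgets have exactly one solution for each $t\neq0$, and that in this solution $x=t^\ell$, where $\ell$ is an even integer. Then the EMP is locally valid, and it is valid if and only if $\ell=0$.
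\end{theorem}
\begin{proof}
Let $G$ be admissible with nonzero modules. By Lemmas~\ref{le:fiber} and~\ref{le:gadget}, the admissible $\tilde G$ with $M(\tilde G)=M(G)$ correspond bijectively to the nonzero roots of
\[
\kappa t+\kappa't^{\ell}=\kappa+\kappa',
\]
and $G$ corresponds to $t=1$. Since $\ell\ne1$, there are finitely many roots, so the EMP is locally valid. If $\ell=0$, the only root is $t=1$, and the EMP is valid.

If $\ell\neq0$, the rational function $(1-t^\ell)/(t-1)$ is not constant. Its values on $\K\setminus\{0,1\}$ therefore contain a nonempty open set. Whenever $\kappa/\kappa'$ lies in this set, there is a root $t\ne0,1$. This happens on a nonempty open set of matrices $G$, so the EMP is not valid.
\end{proof}

\section{Isolated versus embedded}\label{sec:embed}

We now ask what must be known about a subnetwork in order to predict the effect of embedding it.

\begin{definition}
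A \textbf{subnetwork} of $\cG$ consists of a set $\cV_1$ of \textbf{interior nodes}, a disjoint set $\cP$ of \textbf{ports}, and a set $\cE_1$ of edges within $\cV_1\cup\cP$ that includes every edge touching $\cV_1$. Its \textbf{environment} is the subnetwork with the same ports, interior $\cV_2=\cV\setminus(\cV_1\cup\cP)$ and edges $\cE_2=\cE\setminus\cE_1$.
\end{definition}

One might hope that subnetworks with a given number of ports fall into finitely many types, for instance according to their paths between ports, excitations and measurements. This is not so.

\medskip
\noindent{\bf Example 1}\\
For $i\ge1$, use products and units to impose $y=t^{2i}$. For $j\geq1$, use other products and units to impose $x=y/t^{2j}$, and add $\mathrm{sum}(t,x)$. Let the two groups of gadgets share only the variables $t$ and $y$. They define a subnetwork $\cG_i$ and an environment $\mathcal{H}_j$, whose ports are the $16$ nodes that represent $t$ and $y$. By Theorem~\ref{th:power}, the standard EMP is valid for $\cG_i\cup\mathcal{H}_j$ if and only if $i=j$. So any two of the $\cG_i$ are told apart by some environment, and no exact embedding criterion can summarize a subnetwork and its EMP by one of finitely many labels.

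\medskip
We give two ways around this obstacle, both based on block inversion. Let $\cV$ be partitioned into $\cP,\cV_1,\dots,\cV_q$, with no edge between two different sets $\cV_a$. Let $\Pi$ be the matrix with columns $\ev_i$, $i\in\cP$. Let $L_a=(I-G_{\cV_a\cV_a})^{-1}$, padded with zeros to size $n\times n$, and put
\[
R_a=L_aG\Pi,\qquad S_a=\Pi^\top GL_a,\qquad H_a=\Pi^\top GL_aG\Pi .
\]
These four matrices depend only on the modules that touch $\cV_a$. When all $L_a$ exist, $G$ is admissible if and only if $I-G_{\cP\cP}-\sum_aH_a$ is invertible, and then
\begin{equation}\label{eq:block}
T=\sum_aL_a+RXS,\qquad R=\Pi+\sum_aR_a,\quad S=\Pi^\top+\sum_aS_a,\quad X=\Big(I-G_{\cP\cP}-\sum_aH_a\Big)^{-1}.
\end{equation}

\subsection{An exact embedding criterion for local validity}

Let $\Theta=\{\,l/(2n(2m+1)) : l=1,\dots,2m+1\}$. If all modules lie in $\Theta$, the row sums of $G$ are at most $1/2$. So $I-G$ and all its principal submatrices are invertible.

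\begin{lemma}\label{le:grid}
An EMP is locally valid if and only if $\det(J^\top J)\neq0$ for some $G$ with modules in $\Theta$.
\end{lemma}
\begin{proof}
The entries of $\det(I-G)^2J$ are polynomials of degree at most $2$ in each module. An $m\times m$ minor thus has degree at most $2m$ in each module. If it is not the zero polynomial, it does not vanish on all of $\Theta^m$. For real $G$, the matrix $J$ has rank $m$ if and only if $\det(J^\top J)\ne0$. Now apply Proposition~\ref{pr:rank}.
\end{proof}

A \emph{configuration} $\pi$ of a subnetwork assigns a value in $\Theta$ to each of its edges and a status to each of its interior nodes. A \emph{completion} $\rho$ does the same for all other edges and nodes, including the ports. The pair $(\pi,\rho)$ is \emph{successful} if $\det(J^\top J)\ne0$. There may be exponentially many configurations, but they act on their environment through a space of polynomial dimension.

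\begin{theorem}\label{th:signature}
Consider a subnetwork with at most $k$ ports, where $k\geq1$. To its configurations and completions one can associate vectors $\sigma(\pi)$ and $\tau(\rho)$, of dimension $n^{O(k^2)}$, such that
\[
(\pi,\rho)\text{ is successful}\iff\sigma(\pi)^\top\tau(\rho)\neq0 .
\]
The vector $\sigma(\pi)$ is rational, and it can be computed in time $n^{O(k^2)}$ from the isolated subnetwork, $\pi$, $n$ and $m$.
\end{theorem}
\begin{proof}
We write the proof for $|\cP|=k$; fewer ports only reduce the sizes. We use (\ref{eq:block}) with $q=2$. A quantity \emph{belongs to side} 1 if it depends only on $\pi$, and to side 2 if it depends only on $\rho$.

\emph{Step 1: the structure of $J^\top J$.} For an edge $e=(j\to i)$ in $\cE_a$, put
\[
c_e=CL_a\ev_i,\qquad g_e=R_a^\top c_e,\qquad h_e=(\Pi^\top+S_a)\ev_i .
\]
These vectors belong to side $a$. Since $i\in\cV_a\cup\cP$, (\ref{eq:uv}) and (\ref{eq:block}) give $u_e=c_e+CRXh_e$. Since $c_e$ is supported on $\cV_a\cap\cC$, we have $R^\top Cc_e=g_e$. Hence, for any two edges $e,e'$,
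\[
u_e^\top u_{e'}=c_e^\top c_{e'}+
\begin{bmatrix}g_e\\h_e\end{bmatrix}^{\!\top}
\begin{bmatrix}0&X\\X^\top&Y\end{bmatrix}
\begin{bmatrix}g_{e'}\\h_{e'}\end{bmatrix},
\qquad Y=X^\top R^\top CRX .
\]
The same calculation for the transposed network gives vectors $\bar c_e,\bar g_e,\bar h_e$, belonging to the side of $e$, with
\[
v_e^\top v_{e'}=\bar c_e^\top\bar c_{e'}+
\begin{bmatrix}\bar g_e\\\bar h_e\end{bmatrix}^{\!\top}
\begin{bmatrix}0&X^\top\\X&Z\end{bmatrix}
\begin{bmatrix}\bar g_{e'}\\\bar h_{e'}\end{bmatrix},
\qquad Z=XSBS^\top X^\top .
\]
The entry $(e,e')$ of $J^\top J$ is the product of these two expressions. If $e$ and $e'$ are on different sides, then $c_e^\top c_{e'}=\bar c_e^\top\bar c_{e'}=0$.

Let $\xi$ list the $3k^2$ entries of $X,Y,Z$, and let $\Omega(\xi)$ be the Kronecker product of the two $2k\times2k$ matrices above. Let $W_a$ be the $4k^2\times|\cE_a|$ matrix with columns $\left[\begin{smallmatrix}g_e\\h_e\end{smallmatrix}\right]\otimes\left[\begin{smallmatrix}\bar g_e\\\bar h_e\end{smallmatrix}\right]$, $e\in\cE_a$, and put $\Psi=\Omega(\xi)W_2$. Then
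\begin{equation}\label{eq:factor}
J^\top J=\begin{bmatrix}K_1&W_1^\top\Psi\\\Psi^\top W_1&K_2\end{bmatrix}
=\begin{bmatrix}I&0&0\\0&\Psi^\top&I\end{bmatrix}
\begin{bmatrix}K_1&W_1^\top&0\\W_1&0&0\\0&0&K_2\end{bmatrix}
\begin{bmatrix}I&0\\0&\Psi\\0&I\end{bmatrix}.
\end{equation}
The entries of $K_1$, $K_2$ and $\Psi$ are polynomials of degree at most $2$ in $\xi$. The coefficients of $K_1$ belong to side 1, and those of $K_2$ and $\Psi$ to side 2.

\emph{Step 2: expansion of the determinant.} Apply the Cauchy--Binet formula to (\ref{eq:factor}). A maximal minor of an outer factor vanishes unless it uses all of the first $|\cE_1|$ indices, and the middle factor is block diagonal. Therefore
\begin{equation}\label{eq:cb}
\det(J^\top J)=\sum_\iota p_\iota(\xi)\,q_\iota(\xi).
\end{equation}
Here the $p_\iota$ are the minors of $\left[\begin{smallmatrix}K_1&W_1^\top\\W_1&0\end{smallmatrix}\right]$ that contain the whole block $K_1$. There are at most $2^{8k^2}$ of them, and they have degree at most $2|\cE_1|$. Each $q_\iota$ is a sum of products of three minors of order at most $|\cE_2|$. It has degree at most $6|\cE_2|$, and its coefficients belong to side 2. Write $p_\iota(\xi)=\sum_\alpha p_{\iota\alpha}\xi^\alpha$. The coefficients $p_{\iota\alpha}$ belong to side 1.

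\emph{Step 3: separation of $\xi$.} Let $G^1_{\cP\cP}$ be the part of $G_{\cP\cP}$ carried by $\cE_1$. Let $\beta$ list the $3k^2$ entries of
\[
G^1_{\cP\cP}+H_1,\qquad R_1^\top CR_1,\qquad S_1BS_1^\top ,
\]
which belong to side 1. The matrices $\Pi,R_1,R_2$ are supported on disjoint sets of rows, so $R^\top CR=\Pi^\top C\Pi+R_1^\top CR_1+R_2^\top CR_2$. The matrix $SBS^\top$ splits in the same way. Let $\chi=\det X^{-1}$, which is nonzero. By Cramer's rule, $\chi^2$ and the entries of $\chi^2\xi$ are polynomials in $\beta$ of degree at most $2k$, with coefficients belonging to side 2. The polynomial $\xi^\alpha q_\iota(\xi)$ has degree at most $6m$. Hence
\[
\chi^{12m}\xi^\alpha q_\iota(\xi)=\sum_{|\gamma|\le12km}\tau_{\iota\alpha\gamma}\,\beta^\gamma
\]
for some numbers $\tau_{\iota\alpha\gamma}$ that belong to side 2. Put $\sigma_{\iota\alpha\gamma}=p_{\iota\alpha}\beta^\gamma$. Then (\ref{eq:cb}) becomes
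\[
\chi^{12m}\det(J^\top J)=\sigma(\pi)^\top\tau(\rho),
\]
which proves the equivalence.

The dimension is at most $2^{8k^2}(2m+1)^{3k^2}(12km+1)^{3k^2}=n^{O(k^2)}$. The entries of $\beta$ and $W_1$ and the coefficients of $K_1$ are rational numbers of polynomial length, computable from the subnetwork. The $p_{\iota\alpha}$ are obtained by interpolation on the grid $\{0,\dots,2m\}^{3k^2}$. This gives the time bound.
\end{proof}

\subsection{A combination rule for global validity}

We return to a partition $\cP,\cV_1,\dots,\cV_q$ as in (\ref{eq:block}), and now suppose that all ports are both excited and measured. \emph{Piece} $a$ consists of $\cV_a$, the edges that touch it, and the ports adjacent to it. Let $\theta_a$ be the vector of its modules, restricted to the values for which $L_a$ exists.

Piece $a$ \emph{uses} the entry $(i,j)\in\cP\times\cP$ if there is an edge from $j$ into $\cV_a$ and an edge from $\cV_a$ to $i$. Otherwise $(H_a)_{ij}=0$. An entry $(i,j)$ is \emph{direct} if $j\to i$ is an edge. An entry that is not direct is \emph{private} to a piece if only that piece uses it, and \emph{shared} if several pieces do. Let $s$ be the number of shared entries, and put
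\[
\Priv_a(\theta_a)=\big(CL_aB,\ CR_a,\ S_aB,\ \text{the entries of $H_a$ private to piece $a$}\big).
\]
Let $\Sh_a(\theta_a)\in\K^s$ list the shared entries of $H_a$. Both maps are input-output data of the isolated piece, with each port split into an excited source and a measured sink.

\begin{definition}\label{def:safe}
An EMP on $\cV_a$ is \textbf{safe} if (i) the Jacobian of $\Priv_a$ has generically full column rank, and (ii) the map $(\Priv_a,\Sh_a)$ is generically injective.
\end{definition}

Exciting and measuring all of $\cV_a$ is safe, because $L_a,R_a,S_a$ determine $\theta_a$.

\begin{theorem}\label{th:safe}
Consider an EMP with $\cP\subseteq\cB\cap\cC$.
\begin{enumerate}
\item If it is safe on every piece, then it is valid.
\item If it is valid, then it is safe on all but at most $s$ pieces.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $G$ be admissible, with all $L_a$ defined, and let $M(\tilde G)=M(G)$. Then $\tilde T_{\cP\cP}=T_{\cP\cP}=X$ is invertible. Jacobi's identity
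\[
\det\tilde T_{\cP\cP}\,\det(I-\tilde G)=\prod_a\det(I-\tilde G_{\cV_a\cV_a})
\]
shows that all $\tilde L_a$ exist. By (\ref{eq:block}),
\[
M=\sum_aCL_aB+\Big(\Pi+\sum_aCR_a\Big)X\Big(\Pi^\top+\sum_aS_aB\Big).
\]
Reading this block by block, we see that knowing $M$ is equivalent to knowing $G_{\cP\cP}+\sum_aH_a$ and all $CL_aB$, $CR_a$, $S_aB$. Whatever the $\theta_a$ are, each direct entry of $G_{\cP\cP}+\sum_aH_a$ can be matched by exactly one value of the corresponding module. So the EMP is valid if and only if the map
\begin{equation}\label{eq:total}
\theta=(\theta_1,\dots,\theta_q)\longmapsto\Big(\Priv_1(\theta_1),\dots,\Priv_q(\theta_q),\ \sum_a\Sh_a(\theta_a)\Big)
\end{equation}
is generically injective.

\emph{Item 1.} By (i), the rational map $\Priv_a$ is generically finite. So for almost all $\theta$ and for every $a$, the fiber of $\Priv_a$ through $\theta_a$ is finite and, by (ii), each of its other points $\tilde\theta_a$ has $\Sh_a(\tilde\theta_a)\ne\Sh_a(\theta_a)$. Fix such a $\theta$.

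For $\mu\in(\K\setminus\{0\})^q$, let $\mu\cdot\theta$ be obtained by multiplying the modules from $\cV_a$ to $\cP$ by $\mu_a$, for each $a$. This multiplies $S_a$ and $H_a$ by $\mu_a$ and leaves $L_a,R_a$ unchanged, so it maps fibers of $\Priv_a$ onto fibers. Thus $\mu\cdot\theta$ shares its image under (\ref{eq:total}) with another point only if
\[
\sum_a\mu_a\big(\Sh_a(\tilde\theta_a)-\Sh_a(\theta_a)\big)=0
\]
for some $\tilde\theta\ne\theta$ in the product of the fibers. There are finitely many such $\tilde\theta$, and each one confines $\mu$ to a proper subspace. Hence, for almost all $(\theta,\mu)$, the point $\mu\cdot\theta$ is the only preimage of its image. The set of pairs with this property is semialgebraic, hence measurable. By Fubini's theorem, the property holds for some fixed $\mu$ and almost all $\theta$. Since $\theta\mapsto\mu\cdot\theta$ is a linear bijection, (\ref{eq:total}) is generically injective.

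\emph{Item 2.} If (ii) fails for one piece, then varying that piece alone shows that (\ref{eq:total}) is not generically injective. Suppose that (i) fails for $s+1$ pieces. At any $\theta$, choose a nonzero vector in the kernel of the Jacobian of $\Priv_a$ for each of these pieces. Their $s+1$ images under the Jacobians of the $\Sh_a$ are linearly dependent in $\K^s$. So the Jacobian of (\ref{eq:total}) has a nonzero kernel everywhere. By the constant rank theorem, (\ref{eq:total}) is not generically injective.
\end{proof}

\noindent{\bf Example 2}\\
Consider a PPN with source $1$ and sink $n$, in which every path has an internal node. Take $\cP=\{1,n\}$, with one piece per path. The only shared entry is $(n,1)$, so $s=1$. Suppose that every node carries a signal. If a path has an excited internal node $i$ at or before a measured internal node $j$, then its private data determine its total gain, which equals $T_{ni}T_{j1}/T_{ji}$. They therefore determine all its modules, by the result on trees in \cite{bgh19}, and the path is safe. Otherwise the path has one private datum per internal node, which is fewer than it has modules, and (i) fails. Item 2 of Theorem~\ref{th:safe} thus reduces to the requirement in \cite[Theorem~III.3]{mgb24} that all paths but one contain such a pair $i,j$.

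\section{Main results}\label{sec:main}

\subsection{Exact synthesis for local identifiability}

A digraph of treewidth less than $k$ can be built from empty subnetworks by $O(kn)$ of the following operations, in such a way that every intermediate object is a subnetwork with at most $k$ ports:
\begin{itemize}
\item add a new port;
\item add an edge between two ports;
\item turn a port into an interior node;
\item unite two subnetworks that have the same ports and no common interior node or edge.
\end{itemize}
In the final subnetwork all nodes are interior. Such a construction is a nice tree decomposition \cite[Ch.~7]{cygan}, and one can be found in time $n^{O(k)}$ \cite{acp87}.

\begin{theorem}\label{th:local}
Let $\cG$ have treewidth less than $k$. For each node, let each status be either forbidden or given a rational cost. A locally valid EMP of minimum total cost can be computed, or shown not to exist, by a deterministic algorithm in time $n^{O(k^2)}$ times a polynomial in the bit length of the costs.
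\end{theorem}
\begin{proof}
We consider only configurations and completions without forbidden statuses. The cost of a configuration is the total cost of the statuses it assigns. A list of configurations \emph{represents} a subnetwork if, for every successful pair $(\pi,\rho)$, it contains some $\pi'$ of no larger cost than $\pi$ such that $(\pi',\rho)$ is successful. We compute such a list for each subnetwork in the construction of $\cG$, starting from the empty configuration.

When a port is added, keep the list. When an edge is added, extend each member by each value in $\Theta$. When a port becomes interior, extend each member by each allowed status. In both cases the new list represents the new subnetwork: regard the new value or status as part of the completion of the old subnetwork. For a union, form all pairs of members of the two lists. If $((\pi_1,\pi_2),\rho)$ is successful, first replace $\pi_1$ by a member of its list, with $(\pi_2,\rho)$ as the completion, and then replace $\pi_2$ in the same way. So the list of pairs represents the union.

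After each operation we prune the list. Go through it by nondecreasing cost, and keep $\pi$ only if $\sigma(\pi)$ is not in the span of the vectors of the configurations kept so far. Suppose that $\pi$ is discarded and $(\pi,\rho)$ is successful. Then $\sigma(\pi)$ is a linear combination of vectors $\sigma(\pi')$ with $\pi'$ kept and of no larger cost. As $\sigma(\pi)^\top\tau(\rho)\ne0$, one of them has $\sigma(\pi')^\top\tau(\rho)\neq0$. By Theorem~\ref{th:signature}, the pruned list still represents the subnetwork. Note that $\tau$ is never computed.

A pruned list has $n^{O(k^2)}$ members. Each operation, including exact Gaussian elimination over the rationals, therefore takes time $n^{O(k^2)}$, apart from the handling of costs. At the end the completion is empty, and we return the EMP of a cheapest successful member of the list, if there is one. By Lemma~\ref{le:grid}, the locally valid EMPs are exactly those that occur in successful configurations, so the answer is correct.
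\end{proof}

The theorem remains true if some modules are known and have generic values. One deletes their columns from $J$, and the proofs are otherwise unchanged.

\subsection{Hardness for global identifiability}

A \emph{chain of width} $\omega$ is a digraph whose nodes can be divided into a sequence of blocks of at most $\omega$ nodes, so that every edge lies within a block or joins two consecutive blocks. It has bounded degree and treewidth less than $2\omega$. In particular, it has no complete minor on $2\omega+1$ nodes.

\begin{theorem}\label{th:hard}
There is an absolute constant $\omega$ with the following properties.
\begin{enumerate}
\item It is NP-hard to decide whether a connected chain of width $\omega$ has $\nu^*=n$. This holds even if the blocks are given, together with a locally valid EMP of cardinality $n$.
\item For every fixed $\delta>0$, it is NP-hard to find a valid EMP of cardinality at most $\nu^*+n^{1-\delta}$ for chains of width $\omega$ that need not be connected.
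\end{enumerate}
\end{theorem}
\begin{proof}
We reduce from Subset Sum, which is NP-complete \cite{karp}. Given positive integers $a_0,a_1,\dots,a_q$ in binary, it asks whether $\sum_{i\in\mathcal I}a_i=a_0$ for some $\mathcal I\subseteq\{1,\dots,q\}$. After doubling, we may assume that all $a_i$ are even.

We write the following computation as a list of gadgets. It has three registers $t,p,x$, and every result is stored in a new variable. Initially $t$ is unconstrained and $x=1$.
\begin{itemize}
\item For $i=1,\dots,q$, do the following. Set $p=1$, and obtain $p=t^{a_i}$ by $O(\log a_i)$ steps $p\leftarrow p^2$ and $p\leftarrow pt$. Create variables $y_i,z_i$, and add $\mathrm{product}(p,y_i,z_i)$ and $\mathrm{choice}(y_i,z_i)$. Set $x\leftarrow xy_i$.
\item Obtain $p=t^{a_0}$ in the same way, set $x\leftarrow x/p$, and add $\mathrm{sum}(t,x)$.
\end{itemize}
After every assignment to a register, we copy all current registers into new variables. The list then splits into stages with boundedly many gadgets, and each variable occurs in at most two stages, which are consecutive.

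Let $\Gamma$ be the resulting scheme. Assign the nodes of each gadget to its stage, and the nodes of each variable to the first stage in which it occurs. Every path of $\Gamma$ lies within one gadget and its variables. So every edge of $\cG(\Gamma)$, including those of the masked pairs, lies within a stage or joins consecutive stages. Thus $\cG(\Gamma)$ is a connected chain whose width is bounded by an absolute constant, and it is built in polynomial time.

By Proposition~\ref{pr:nec} and Lemma~\ref{le:force}, $\nu^*=n$ if and only if some standard EMP with exactly one signal at each switch node is valid. Consider such an EMP, and let $\mathcal I$ be the set of indices $i$ whose switch node is excited. By Lemma~\ref{le:gadget}, $(y_i,z_i)=(t^{a_i},1)$ for $i\in\mathcal I$, and $(y_i,z_i)=(1,t^{a_i})$ otherwise. The equations other than that of the sum gadget therefore have exactly one solution for each $t\neq0$, and its final value of $x$ is $t^\ell$, with
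\[
\ell=\sum_{i\in\mathcal I}a_i-a_0 .
\]
This integer is even. By Theorem~\ref{th:power}, all these $2^q$ EMPs are locally valid, and the valid ones are exactly those for which $\mathcal I$ solves the Subset Sum instance. This proves item 1.

For item 2, let $n_0$ be the number of nodes of $\cG(\Gamma)$, let $j=\lceil1/\delta\rceil$, and take $n_0^j$ disjoint copies, so that $n=n_0^{j+1}$. An EMP is valid for the union if and only if it is valid for each copy. Hence $\nu^*=n$ if the instance has a solution, and $\nu^*\ge n+n_0^j>n+n^{1-\delta}$ otherwise. The cardinality of an EMP as in item 2 distinguishes the two cases.
\end{proof}

The same networks address the task, considered in \cite{mgb24}, of enhancing an EMP so that an embedded subnetwork can be identified. A module is generically identifiable if, for almost all $G$, all admissible $\tilde G$ with $M(\tilde G)=M(G)$ agree with $G$ on it. It is generically locally identifiable if this holds for $\tilde G$ near $G$.

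\begin{corollary}\label{cor:module}
Given a chain of width $\omega$, an EMP, a set of candidate nodes, a module and an integer $q$, it is NP-hard to decide whether at most $q$ additional signals at candidate nodes can make this module generically identifiable. The same holds for generic local identifiability.
\end{corollary}
\begin{proof}
Use the scheme of the previous proof without its sum gadget. Start from the standard EMP with no signal at the $q$ switch nodes, and let these be the candidates. The module is that of $b_{x^-}\to c_{x^+}$, where $x$ is the final variable of the register $x$. Since $\tilde D=D$ in Lemma~\ref{le:fiber}, its value in $\tilde G$ is $x$ times its value in $G$.

Suppose that the $i$-th switch node receives no signal. Take $t=1$, $y_i=1/z_i=\lambda$, and $y_j=z_j=1$ for $j\neq i$. This gives a solution with $x=\lambda$, for any $\lambda$ near $1$. By Lemmas~\ref{le:fiber} and~\ref{le:gadget}, the module is not locally identifiable. Otherwise each switch node receives exactly one signal. Then $t$ is free and $x=t^\ell$. The module is identifiable if $\ell=0$, and not locally identifiable if $\ell\ne0$.
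\end{proof}

\subsection{Nearly minimal synthesis for global identifiability}

We use two classical facts about the graphs with no complete minor on $h$ nodes. There is a constant $c=c(h)\ge1$ such that, for every such graph with at most $n$ nodes:
\begin{itemize}
\item[(F1)] there are at most $cn$ edges \cite{mader};
\item[(F2)] for each $r\ge1$, one can find in polynomial time a set of at most $cn/\sqrt r$ nodes whose removal leaves components with at most $r$ nodes \cite{ast90}; see also \cite[Lemma~2.1]{cg14}.
\end{itemize}
Fact (F2) alone does not control the number of shared entries. The next lemma does.

\begin{lemma}\label{le:sep}
Let $\cG$ have no complete minor on $h$ nodes, and let $0<\eta<1$. One can find in polynomial time an integer $r$ and a partition $\cP,\cV_1,\dots,\cV_q$, with no edge between different sets $\cV_a$, such that
\[
|\cP|\le4\eta n,\qquad|\cV_a|\le r,\qquad rs\le\eta n .
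\]
The number of nodes of each piece, including its ports, is bounded by a function of $h$ and $\eta$.
\end{lemma}
\begin{proof}
For an integer $d\ge1$, put
\[
r(d)=\big\lceil(c(d+1)/\eta)^2\big\rceil,\qquad d^+=\big\lceil2c\,r(d)\,(1+c\,r(d)^2d^2)/\eta\big\rceil>d .
\]
Let $d_0=1$ and $d_{l+1}=d_l^+$. By (F1), the degrees sum to at most $2cn$. So for one of the first $\lceil2c/\eta\rceil$ intervals $(d_l,d_{l+1}]$, the degrees lying in that interval sum to at most $\eta n$. Fix $d=d_l$ and $r=r(d)$. Call a node \emph{light} if its degree is at most $d$, a \emph{hub} if its degree exceeds $d^+$, and \emph{intermediate} otherwise. The set $\cZ$ of hubs satisfies
\begin{equation}\label{eq:hubs}
|\cZ|\le\frac{2cn}{d^+}\le\frac{\eta n}{r(1+cr^2d^2)} .
\end{equation}

Apply (F2) to the graph induced by the light nodes. It removes at most $\eta n/(d+1)$ nodes, and we call the remaining components \emph{cells}. Let $\cP$ consist of the hubs, the intermediate nodes with their neighbors, and the removed nodes with their neighbors. These three groups have at most $\eta n$, $2\eta n$ and $\eta n$ nodes. Let the $\cV_a$ be the nonempty sets obtained by deleting $\cP$ from a cell.

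A neighbor of a node of $\cV_a$ is neither intermediate nor removed, so it lies in the same cell or is a hub. Hence there is no edge between different sets $\cV_a$, each piece has at most $r+rd$ nodes, and a port common to two pieces is a hub. Every shared entry is therefore a pair of hubs, possibly equal, adjacent to a common cell.

To count these pairs, go through the cells in any order. If a cell is adjacent to two distinct hubs that have not yet been joined to each other, join one such pair and mark the cell. Contracting each marked cell into one of its two joined hubs shows that the joins form a minor of $\cG$ on the node set $\cZ$. By (F1), at most $c|\cZ|$ cells are marked. Two distinct hubs adjacent to an unmarked cell have been joined, so they are also adjacent to a common marked cell. A cell is adjacent to at most $rd$ hubs. Thus $s\le|\cZ|+c|\cZ|r^2d^2$, and (\ref{eq:hubs}) gives $rs\le\eta n$.
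\end{proof}

\begin{theorem}\label{th:ptas}
Fix an integer $h$ and $0<\varepsilon<1$. There is a deterministic polynomial-time algorithm that, given a network with no complete minor on $h$ nodes, returns a valid EMP of cardinality at most
\[
\nu^*+\varepsilon n\le(1+\varepsilon)\nu^* .
\]
The degree of the polynomial does not depend on $\varepsilon$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{le:sep} with $\eta=\varepsilon/10$. Excite and measure all ports. On each $\cV_a$, choose a safe EMP of least cardinality by trying all $4^{|\cV_a|}$ possibilities. The result is valid by item 1 of Theorem~\ref{th:safe}.

Safety depends only on the piece and on which of its entries are direct, private or shared. Condition (i) of Definition~\ref{def:safe} is a symbolic rank computation. Condition (ii) says that an explicitly given semialgebraic set has empty interior, which is decidable by quantifier elimination \cite{bpr}; for $\K=\mathbb C$ one uses real and imaginary parts. The time spent on each piece is thus bounded in terms of $h$ and $\varepsilon$.

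To bound the cardinality, take a minimal EMP and excite and measure all ports in addition. The EMP remains valid. By item 2 of Theorem~\ref{th:safe}, it is safe on all but at most $s$ pieces. Exciting and measuring all interior nodes of these pieces makes them safe, and adds at most $2rs$ signals. So the least cardinalities of safe EMPs on the sets $\cV_a$ sum to at most $\nu^*+2rs$. The returned EMP has cardinality at most
\[
2|\cP|+\nu^*+2rs\le\nu^*+10\eta n=\nu^*+\varepsilon n .
\]
Finally, $n\le\nu^*$ by Proposition~\ref{pr:nec}.
\end{proof}

Chains of width $\omega$ satisfy the hypothesis with $h=2\omega+1$. By item 2 of Theorem~\ref{th:hard}, the term $\varepsilon n$ in Theorem~\ref{th:ptas} therefore cannot be replaced by $n^{1-\delta}$, unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}

We have shown what can be gained by synthesizing an EMP from subnetworks. For networks of bounded treewidth, this approach solves the design problem for local identifiability exactly and in polynomial time. For global identifiability the exact problem is NP-hard already on chains of bounded width, but decomposition comes within any fixed factor $1+\varepsilon$ of the minimum on all networks that exclude a fixed minor.

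Three questions remain open. We do not know whether the exponent in Theorem~\ref{th:local} can be made independent of the treewidth. We have not tried to minimize the width in Theorem~\ref{th:hard}, and our networks are not claimed to be planar, so the exact global problem is not settled for treewidth two or for planar networks. Finally, the pieces used in Theorem~\ref{th:ptas} are very large for small $\varepsilon$, and it remains to be seen how well Theorem~\ref{th:safe} performs with pieces of practical size.

\end{document}
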